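# Approximation Rates Guaranteed by VC-Dimension in terms of Width and Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large VC-dimension is known to be necessary for fast approximation. We show that, for neural networks, it also guarantees an approximation rate, and we determine this rate. Consider networks of width $\mathcal O(N)$ and depth $\mathcal O(L)$ whose neurons apply either ReLU or a given function $\varrho$. If $\varrho\in C^2(\mathbb R)$ and one finite architecture has infinite VC-dimension, then Hölder functions of order $\alpha$ on $[0,1]^d$ are approximated with error $\mathcal O((N^4L^4)^{-\alpha/d})$. Without any regularity of $\varrho$, the error is $\mathcal O((N^4L^2)^{-\alpha/d})$. Both guarantees are optimal in $N$ and $L$ simultaneously. At fixed depth, a VC-dimension of order $W^\gamma$ in the number $W$ of parameters guarantees the error $\mathcal O(W^{-(2-1/\gamma)\alpha/d})$, which is optimal for every rational $\gamma>1$. We also deduce that, for any activation, the ReLU rate $(N^2\ln N)^{-\alpha/d}$ is optimal at all fixed depths if and only if the VC-dimension is $\mathcal O(N^2\ln N)$ at all fixed depths.

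## 1 Introduction

Lower bounds for approximation by networks with unrestricted weights are usually derived from upper bounds on the Vapnik–Chervonenkis (VC) dimension [15, 16, 18, 19]. Shen, Yang, and Zhang [15] proved that ReLU networks of width $\mathcal O(N)$ and depth $\mathcal O(L)$ approximate Hölder functions with error $\mathcal O((N^2L^2\ln N)^{-\alpha/d})$. They showed that this is optimal in each of $N$ and $L$ by combining the bounds of [1] with the inequality
$$\text{worst-case error}\ \ge\ \tfrac19\,(\text{VC-dimension})^{-\alpha/d},\tag{1.1}$$
which holds for any function class [15, Theorem 2.4]. They also pointed out that (1.1) cannot be reversed, since the functions $\cos(ax)$ have infinite VC-dimension and approximate poorly.

That example is a single neuron, and a neuron can be used inside a larger network. This suggests the following question.

> *If all we know about an activation function is the VC-dimension of its networks, which approximation rate in width and depth is guaranteed?*

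The difficulty is that approximation requires shattering a regular grid. The VC-dimension gives no information on where the shattered points lie, or on how precisely they and the weights must be specified.

For any function $\varrho:\mathbb R\to\mathbb R$, let $\mathcal{NN}_\varrho(N,L)$ be the set of functions on $\mathbb R^d$ implemented by networks of width $N$ and depth $L$ in which each hidden neuron applies $\varrho$ or ReLU. Let $V_\varrho(N,L)$ be its VC-dimension, and put
$$\mathcal E_\varrho(N,L)=\sup_f\ \inf_{\phi\in\mathcal{NN}_\varrho(N,L)}\|f-\phi\|_\infty .$$
Here $\|\cdot\|_\infty$ is the supremum norm on $[0,1]^d$, and $f$ ranges over the Hölder functions of order $\alpha\in(0,1]$ with constant $1$. We write $\omega_f$ for the modulus of continuity in the Euclidean distance. Our main result is the following.

**Theorem 1.1.** *Let $\varrho\in C^2(\mathbb R)$, and assume $V_\varrho(n,\ell)=\infty$ for some $n,\ell\in\mathbb N^+$. For any $f\in C([0,1]^d)$ and $N,L\in\mathbb N^+$, there is $\phi\in\mathcal{NN}_\varrho(CN,CL)$ with*
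$$\|f-\phi\|_\infty\le 9\sqrt d\;\omega_f\big((N^4L^4)^{-1/d}\big),$$
*where $C\in\mathbb N^+$ depends only on $d,n,\ell$.*

The next theorem needs no regularity, and it covers finite VC-dimension as well.

**Theorem 1.2.** *Let $\varrho:\mathbb R\to\mathbb R$ be arbitrary, and let $n\le N$ and $\ell\le L$ be positive integers. For any $f\in C([0,1]^d)$, there is $\phi\in\mathcal{NN}_\varrho(CN,CL)$ with*
$$\|f-\phi\|_\infty\le 9\sqrt d\;\omega_f(M^{-1/d}),\qquad M=\frac{N^2L}{n^2\ell}\,\min\{V_\varrho(n,\ell),\,N^2L\},$$
*where $C\in\mathbb N^+$ depends only on $d$.*

If $V_\varrho(n,\ell)=\infty$, then $M$ has order $N^4L^2$. If $V_\varrho(n,\ell)\ge cn^{2\gamma}$ for all $n$, with $\ell$ and $\gamma>1$ fixed, then the choice $L=\ell$, $n=\lceil N^{1/\gamma}\rceil$ gives $M\ge c'N^{4-2/\gamma}$. None of these three rates can be improved.

**Theorem 1.3.** *The following statements hold, and the lower bounds on the error remain true in the $L^1$-norm.*

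1. *There is a bounded $\varrho\in C^2(\mathbb R)$ with $V_\varrho(1,1)=\infty$ and $\mathcal E_\varrho(N,L)\ge c\,(N^4L^4)^{-\alpha/d}$ for all $N,L$, where $c=c(d)>0$.*
2. *There is a piecewise constant $\varrho$ with $V_\varrho(1,1)=\infty$ and $\mathcal E_\varrho(N,L)\ge c\,(N^4L^2)^{-\alpha/d}$ for all $N,L$, where $c=c(d)>0$.*
3. *For every rational $\gamma>1$, there is a bounded $\varrho\in C^2(\mathbb R)$ such that, for each sufficiently large fixed $L$,*
$$V_\varrho(N,L)\asymp N^{2\gamma}\qquad\text{and}\qquad \mathcal E_\varrho(N,L)\asymp (N^{4-2/\gamma})^{-\alpha/d}.$$

So (1.1) can be off by a power of $N$ when $\gamma>1$. At the scale of ReLU networks, however, it loses nothing.

**Corollary 1.4.** *For any $\varrho:\mathbb R\to\mathbb R$, the following are equivalent.*

(a) *There is $c>0$ with $\mathcal E_\varrho(N,L)\ge c\,(N^2L^2\ln(2NL))^{-\alpha/d}$ for all $N,L$.*

(b) *There is $C>0$ with $V_\varrho(N,L)\le CN^2L^2\ln(2NL)$ for all $N,L$.*

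*The equivalence also holds if $c$ and $C$ may depend on $L$.*

Our contributions can be summarized as follows.

(1) **Upper bound.** VC-dimension alone forces the rates $M^{-\alpha/d}$ in the last three rows of this table.

| Assumption on $\varrho$ | Order of $M$ |
|---|---|
| none [15] | $N^2L^2\ln N$ |
| VC-dimension of order $N^{2\gamma}$ at fixed depth | $N^{4-2/\gamma}$ |
| infinite VC-dimension | $N^4L^2$ |
| infinite VC-dimension and $\varrho\in C^2$ | $N^4L^4$ |

(2) **Lower bound.** These rates are exact for suitable activations. For the last two rows, this holds with no relation between $N$ and $L$.

(3) **Equivalence.** The authors of [15] proposed extending their conclusions to tanh and sigmoid networks, and the upper bound was extended in [23]. By Corollary 1.4 and Section 2.4, extending the fixed-depth lower bound is equivalent to proving that these networks have VC-dimension $\mathcal O(N^2\ln N)$. The best bound we know is $\mathcal O(N^6)$ [9].

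Particular activations of infinite VC-dimension do much better than Theorem 1.1. Periodic ones give nearly exponential rates [22], and *superexpressive* ones give arbitrary accuracy at a fixed size [12, 20, 24]; see [4, 10] for recent quantitative results. Those proofs use the specific form of the activation. The closest work to ours is Yarotsky's [21]. He separates infinite VC-dimension from universality for several families of fixed size, including networks with one transcendental layer, but those results are qualitative. We are not aware of an earlier theorem that derives an approximation rate from VC-dimension alone. Theorem 1.3 also shows that a single neuron may have infinite VC-dimension although no architecture of any fixed size is universal.

Several of our tools are borrowed. Storing a list in one orbit of a map is the principle behind bit extraction [2] and the encoding in [22]. The new step is to obtain a suitable map from infinite VC-dimension. We use multiscale coding and medians as in [11, 16], and we count sign patterns as in [1, 2, 8]. Our examples draw on fast sequences from model theory [7] and on fractional Cartesian products [3]. Algebraic dependence is also used to constrain networks in [21].

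Section 2 derives the results above from Theorem 2.1 and Propositions 2.2–2.4. Theorem 2.1 is proved in Section 3 and the propositions in Section 4. Section 5 lists some remaining questions.

## 2 Theoretical analysis

### 2.1 Notations and basic results

- We write $\sigma(y)=\max\{y,0\}$, $[R]=\{1,\dots,R\}$, and $\log=\log_2$. The Euclidean norm is $|\cdot|$, and $B(p,r)$ is a closed ball.
- Networks are fully connected and feed-forward, with an affine output. Width $N$ and depth $L$ mean at most $L$ hidden layers of at most $N$ neurons each. *Size $\mathcal O(N,L)$* means width $\mathcal O(N)$ and depth $\mathcal O(L)$. Values are carried through layers by $y=\sigma(y)-\sigma(-y)$.
- The *standard architecture* for $\mathcal{NN}_\varrho(N,L)$ has $L$ hidden layers, each with $2N$ ReLU neurons and $N$ $\varrho$-neurons. It implements every function in the class and has at most $12dN^2L$ parameters.
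- The *pattern* of $\phi$ on a finite set $X$ is $(\mathbb 1_{\phi(x)\ge0})_{x\in X}$. A class *shatters* $X$ if it realizes all patterns on $X$. Its VC-dimension is the supremum of the sizes of shattered sets.
- A class of networks *stores $M$ bits* if, for any bits $\xi_j$ with $0\le j<\lfloor M\rfloor$, some network in the class maps each $j$ to $\xi_j$.

We use two counting results. By the Sauer–Shelah lemma [14], a subset of $\{0,1\}^{m'}$ with more than $\sum_{i<m}\binom{m'}i$ elements projects onto $\{0,1\}^m$ on some $m$ coordinates. By [13, 17], $s$ real polynomials of degree at most $D\ge1$ in $P$ variables take at most
$$(C_*sD)^P\tag{2.1}$$
sign vectors in $\{-,0,+\}^s$, where $C_*$ is an absolute constant.

By [6, Theorem 3.1], every continuous piecewise linear function on a compact interval with at most $N^2L$ breakpoints is implemented by a ReLU network of size $\mathcal O(N,L)$. This gives the first two of the following tools.

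**(T1) Tables.** A ReLU network of size $\mathcal O(N,L)$ can take arbitrary real values on $\{0,\dots,N^2L-1\}$.

**(T2) Floors.** Fix $p\in\mathbb N^+$ and let $Q=N^2L$. For any $\delta\in(0,1)$, a ReLU network of size $\mathcal O(N,L)$ computes $\lfloor y\rfloor$ for all $y\in[0,Q^p)$ with fractional part at most $1-\delta$. To see this, extract the $p$ digits in base $Q$ one after another, each by a staircase with at most $2Q$ breakpoints and ramps of length $\delta/Q^p$. In particular, such a network divides integers in $[0,Q^p)$ by a given positive integer, with remainder.

**(T3) Gates.** For integers $u,u'$ we have $\mathbb 1_{u\ge u'}=\sigma(u-u'+1)-\sigma(u-u')$, which also yields $\mathbb 1_{u=u'}$. For $\chi\in\{0,1\}$ and $|y|\le\Lambda$,
$$\chi y=\sigma(y+\Lambda\chi-\Lambda)-\sigma(-y+\Lambda\chi-\Lambda).$$
We only use gates on finitely many inputs, so a suitable $\Lambda$ always exists.

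### 2.2 Proof of Theorems 1.1 and 1.2

The next theorem reduces approximation to storing bits, with no logarithmic loss.

**Theorem 2.1.** *Let $n,\ell,a,b\in\mathbb N^+$, $0<\kappa\le n^2\ell$, and $M=\kappa(ab)^4\ge1$. Assume that, for all positive integers $a'\le a$ and $b'\le b$, networks of width $C_0a'n$ and depth $C_0b'\ell$ store $\kappa(a'b')^4$ bits. Then for any $f\in C([0,1]^d)$ there is $\phi\in\mathcal{NN}_\varrho(Can,Cb\ell)$ with $\|f-\phi\|_\infty\le9\sqrt d\,\omega_f(M^{-1/d})$, where $C=C(C_0,d)$.*

Two propositions supply its hypothesis.

**Proposition 2.2.** *For any $\varrho$ and $n,\ell,a,b\in\mathbb N^+$, networks of size $\mathcal O(an,b\ell)$ store*
$$M(a,b)=a^2b\,\min\{V_\varrho(n,\ell),\,a^2bn^2\ell\}$$
*bits. The implied constants depend only on $d$.*

**Proposition 2.3.** *Under the assumptions of Theorem 1.1, networks of size $\mathcal O(a,b)$ store $a^4b^4$ bits for all $a,b\in\mathbb N^+$. The implied constants depend only on $d,n,\ell$.*

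*Proof of Theorem 1.1.* By Proposition 2.3, Theorem 2.1 applies with its parameters $(n,\ell,a,b,\kappa)$ set to $(1,1,N,L,1)$. ∎

*Proof of Theorem 1.2.* Let $a=\lceil N/n\rceil$ and $b=\lceil L/\ell\rceil$. Then $an\le2N$, $b\ell\le2L$, and $M(a,b)\ge M\ge1$. Put $\kappa=M(a,b)/(ab)^4$, so that $\kappa\le n^2\ell$. For $a'\le a$ and $b'\le b$,
$$M(a',b')\ge(a'/a)^4(b'/b)^2M(a,b)\ge\kappa(a'b')^4.$$
Now apply Proposition 2.2 and Theorem 2.1. ∎

### 2.3 Optimality

Our activations encode a hypergraph in the positions of widely spaced bumps. Let $t_1,t_2,\dots$ be positive multiples of $8$ with $t_{v+1}\ge8t_v$. For a finite set $e\subset\mathbb N^+$, put $z_e=\sum_{v\in e}t_v$. Different sets give numbers at distance at least $8$.

Let $\mathcal H$ be a family of $k$-element subsets of $\mathbb N^+$, called *edges*. Define
$$\varrho(u)=\sum_{e\in\mathcal H}\beta(u-z_e),\tag{2.2}$$
where $\beta$ is either $\beta_1(u)=\sigma(1-u^2)^3$ or $\beta_0=\mathbb 1_{(-1,1)}$. The first choice gives a bounded $C^2$ function. In both cases $\varrho(z_e)=\mathbb 1_{e\in\mathcal H}$ for every finite set $e$.

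If $R$ vertices are numbered in increasing order, the edges contained among them form a hypergraph on $[R]$. Let $I(R)$ be the number of hypergraphs on $[R]$ that arise in this way.

**Proposition 2.4.** *The sequence $(t_v)$ can be chosen so that the following holds for all $d,k,\mathcal H$ and $N,L,K\in\mathbb N^+$. Put $m=K^d$ and $h=12dN^2L+k+\lceil\log m\rceil$. Let $\Pi$ be the number of patterns of $\mathcal{NN}_\varrho(N,L)$ on $\{0,\dots,K-1\}^d$.*

1. *If $\beta=\beta_1$ and $R=3kLh$, then $\log\Pi\le\log I(R)+\mathcal O\big(RL(L+\log(mR))\big)$.*
2. *If $\beta=\beta_0$ and $R=3kh$, then $\log\Pi\le\log I(R)+\mathcal O(R^2)$.*

*The implied constants depend only on $k$.*

*Proof of Theorem 1.3.* Fix such a sequence. Each countable vertex set below is identified with $\mathbb N^+$.

**Step 1: From few patterns to a lower bound.** This step is standard; compare [16]. Suppose that $M\ge1$ and that, for all $K$,
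$$\log\Pi\le C_1\big(M+(\log m)^{C_1}\big).\tag{2.3}$$
Take $K=\lceil(C_2M)^{1/d}\rceil$, with $C_2=C_2(C_1)$ so large that $\log\Pi\le m/8$. A Hamming ball of radius $m/4$ has at most $2^{0.82m}$ points. Hence some $\chi\in\{0,1\}^m$ differs from every realized pattern in at least $m/4$ places.

On each cube $Q_\nu=(\nu+[0,1]^d)/K$, put
$$f(x)=(\chi_\nu-\tfrac12)\operatorname{dist}(x,\partial Q_\nu)^\alpha.$$
Then $f$ has Hölder constant at most $1$. Let $\phi\in\mathcal{NN}_\varrho(N,L)$ and $u\in[\frac14,\frac34]^d$. The function $\nu\mapsto\phi((\nu+u)/K)$ is in the same class. Therefore $|f-\phi|\ge K^{-\alpha}/8$ at $(\nu+u)/K$ for at least $m/4$ indices $\nu$. Integration over $u$ gives
$$\|f-\phi\|_{L^1}\ge2^{-d-5}K^{-\alpha}\ge c(C_1,d)\,M^{-\alpha/d}.$$

**Step 2: Parts 1 and 2.** Take a vertex $\mathsf a_i$ for each $i\in\mathbb N$ and a vertex $\mathsf b_S$ for each finite $S\subset\mathbb N$. The edges are $\{\mathsf a_i,\mathsf b_S\}$ with $i\in S$. The functions $x\mapsto\varrho(x_1+t_{\mathsf b_S})-\frac12$ shatter any finite set of points $(t_{\mathsf a_i},0,\dots,0)$, so $V_\varrho(1,1)=\infty$. Since $k=2$, we have $\log I(R)\le R^2$.

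For $\beta=\beta_1$, we have $L(L+\log(mR))=\mathcal O(Lh)=\mathcal O(R)$. Thus
$$\log\Pi=\mathcal O(L^2h^2)=\mathcal O(N^4L^4+\log^4m).$$
For $\beta=\beta_0$, we get $\log\Pi=\mathcal O(h^2)=\mathcal O(N^4L^2+\log^2m)$. Step 1 proves both parts.

**Step 3: The error lower bound in part 3.** Write $\gamma=p/q$ with integers $p>q\ge1$. For $i\in\mathbb N^p$ and $j\in[p]$, let $\pi_j(i)=(i_j,\dots,i_{j+q-1})$, with subscripts modulo $p$. Every coordinate occurs in exactly $q$ of these projections. Shearer's inequality [5] therefore gives
$$|E|^q\le\prod_{j=1}^p|\pi_j(E)|\qquad\text{for every finite }E\subset\mathbb N^p.\tag{2.4}$$
Take vertices $\mathsf a_i$ for $i\in\mathbb N^p$, and $\mathsf b_{S,j,w}$ for finite $S\subset\mathbb N^p$, $j\in[p]$, and $w\in\mathbb N^q$. Put
$$e(S,i)=\{\mathsf a_i\}\cup\{\mathsf b_{S,j,\pi_j(i)}:j\in[p]\},\qquad\mathcal H=\{e(S,i):i\in S\},$$
and use $\beta=\beta_1$.

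Given a numbered set $A$ of $R$ vertices, record the following data:

- which vertices have type $\mathsf a$, and the index $j$ of each other vertex;
- which vertices of type $\mathsf b$ share the same set $S$;
- which of the at most $pR$ words $w$ and $\pi_j(i)$ attached to the vertices are equal.

There are $2^{\mathcal O(R\log R)}$ possible records. The record determines which subsets of $A$ have the form $e(S,i)$, leaving open only whether $i\in S$.

Let $R_S$ be the number of vertices of $A$ carrying $S$, and let $E_S=\{i:e(S,i)\subseteq A\}$. Then $|E_S|\le R$, and $|E_S|\le R_S^\gamma$ by (2.4). Consequently,
$$\sum_S|E_S|\le\sum_SR^{1-1/\gamma}R_S\le R^{\rho},\qquad\rho=2-1/\gamma>1.$$
One bit for each of these subsets determines the hypergraph, so $\log I(R)=\mathcal O(R^\rho)$.

For fixed $L$, Proposition 2.4 now gives $\log\Pi=\mathcal O(R^\rho+R\log m)$ with $R=\mathcal O(N^2+\log m)$. Since $R\log m\le R^\rho+(\log m)^{\rho/(\rho-1)}$, condition (2.3) holds with $M=N^{2\rho}$. Hence
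$$\mathcal E_\varrho(N,L)\ge c_L(N^{4-2/\gamma})^{-\alpha/d}\qquad\text{for all }N,L.\tag{2.5}$$

**Step 4: The other three bounds in part 3.** Let $s=\lfloor N^{2/q}\rfloor$. For each $i\in\{0,\dots,s-1\}^p$, take a point with first coordinate
$$\sum_{j=1}^pi_js^{j-1}+\varepsilon t_{\mathsf a_i},$$
where $\varepsilon>0$ makes the last term at most $\frac12$ for all these $i$. By (T2), a ReLU network of size $\mathcal O(N,1)$ recovers $i$ and $t_{\mathsf a_i}$.

Given $S$, the numbers $t_{\mathsf b_{S,j,\pi_j(i)}}$ are read from $p$ tables, each with $s^q\le N^2$ entries. One $\varrho$-neuron then outputs $\varrho(z_{e(S,i)})=\mathbb 1_{i\in S}$. So these $s^p$ points are shattered, and $V_\varrho(N,L)\ge cN^{2\gamma}$ for all sufficiently large $L$. As noted after Theorem 1.2, this gives the upper bound on $\mathcal E_\varrho$ that matches (2.5).

Finally, compare Theorem 1.2 for $\ell=L$ with (2.5) at depth $CL$. For some $C_L\ge1$,
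$$\min\{V_\varrho(n,L),N^2\}\le C_Ln^2N^{2-2/\gamma}\qquad\text{whenever }N\ge n.$$
For $N=\lceil(2C_Ln^2)^{\gamma/2}\rceil$, the right side is at most $N^2/2$. Thus $V_\varrho(n,L)\le N^2/2=\mathcal O(n^{2\gamma})$. ∎

### 2.4 Equivalence at the ReLU rate

*Proof of Corollary 1.4.* Statement (b) implies (a) by (1.1). Conversely, (a) and Theorem 1.2 with $\ell=L$ give
$$\min\{V_\varrho(n,L),N^2L\}\le C_1n^2L^2\ln(2NL)\qquad\text{for }N\ge n.$$
Take $N=C_2n^2L$, with an integer $C_2=C_2(C_1)$ so large that $N^2L$ exceeds the right side for all $n,L$. The minimum is then $V_\varrho(n,L)$, and (b) follows. The argument is unchanged if the constants depend on $L$. ∎

For common activations, the ReLU neurons can be removed. Suppose $\varrho$ is continuous and $\sigma$ is a locally uniform limit of networks of a fixed size that use only $\varrho$. This holds for tanh, sigmoid, softplus, and GELU [23]. Then each member of $\mathcal{NN}_\varrho(N,L)$ is a locally uniform limit of networks of size $\mathcal O(N,L)$ that use only $\varrho$. Every pattern can be realized with nonzero outputs by moving the output bias, so it persists under close approximation. Hence Theorem 1.2 and Corollary 1.4 also hold for networks that use only such a $\varrho$, with constants that may depend on $\varrho$.

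## 3 Proof of Theorem 2.1

### 3.1 Key ideas

We approximate $f$ on successively finer dyadic grids, spending four bits per cube on each correction. The numbers of cubes form a geometric sequence, so all levels together cost a constant times the finest one. Errors near the cube boundaries are removed by a median.

### 3.2 Detailed proof

We may assume that $f$ is not constant. Put $\omega_s=\omega_f(\sqrt d\,2^{-s})>0$, so that $\omega_{s-1}\le2\omega_s$. Let $S\ge0$ be the largest integer with $2^{Sd}\le M$, and let $s_0$ be the largest integer in $[0,S]$ with $2^{s_0d}\le n^2\ell$. Since $\kappa\le n^2\ell$,
$$S-s_0\le1+4\log(ab).\tag{3.1}$$

**Step 1: Encode $f$.** For $s_0\le s\le S$, we define a function $f_s$ that is constant on each half-open dyadic cube of side $2^{-s}$ and satisfies $|f-f_s|\le2\omega_s$ on $[0,1)^d$. Let $f_{s_0}$ take the value of $f$ at the lower corner of each cube. For $s>s_0$, on the cube with lower corner $x_0$, put
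$$q_s=\Big\lfloor\frac{f(x_0)-f_{s-1}(x_0)}{\omega_s}\Big\rfloor,\qquad f_s=f_{s-1}+\omega_sq_s.$$
By induction, the error bound holds and $q_s\in\{-4,\dots,4\}$. So $q_s$ is described by four strings of $2^{sd}$ bits.

**Step 2: Implement $f_S$ away from the boundaries.** Let $\delta=2^{-S}/(2d+2)$. Call $x\in[0,1)^d$ *good* if none of its coordinates lies in an interval $(i2^{-S}-\delta,\,i2^{-S})$ with $i\in\mathbb Z$. On good points, (T1) and (T2) implement $f_{s_0}$ with size $\mathcal O(n,\ell)$.

Consider a level $s=S-j>s_0$. Set
$$(a',b')=\begin{cases}(\lceil2^{-j/4}a\rceil,\ b)&\text{if }a\ge b,\\ (a,\ \lceil2^{-j/4}b\rceil)&\text{if }a<b.\end{cases}$$
Then
$$2^{sd}\le2^{-j}M\le\kappa(a'b')^4\le\big((a'n)^2b'\ell\big)^4.$$
For good $x$, (T2) computes the cube index $\sum_{i=1}^d2^{s(i-1)}\lfloor2^sx_i\rfloor$ with size $\mathcal O(a'n,b'\ell)$. By hypothesis, four networks of this size recover $q_s(x)$ from the index.

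If $a\ge b$, we place the levels in parallel. By (3.1), the total width is $\mathcal O(an+(S-s_0)n)=\mathcal O(an)$. If $a<b$, we place them in series, carrying $x$ and a running sum, and the total depth is likewise $\mathcal O(b\ell)$. In both cases, we obtain a network $\psi$ of size $\mathcal O(an,b\ell)$ that equals $f_S$ on good points.

**Step 3: Take a median.** For $x\in[0,1]^d$, let $x^{(t)}=\sigma(x-t\delta\mathbf 1)\in[0,1)^d$ for $t=1,\dots,2d+1$, with $\sigma$ applied to each coordinate. The excluded intervals are open, have length $\delta$, and are $(2d+1)\delta$ apart. Thus each coordinate falls in one of them for at most one $t$, and at least $d+1$ of the points $x^{(t)}$ are good. For those points, $|\psi(x^{(t)})-f(x)|\le3\omega_S$.

Let $\phi(x)$ be the median of the $2d+1$ values $\psi(x^{(t)})$. The median is a maximum of minima, so it is implemented by a ReLU network whose size depends only on $d$. Since $2^{-S}<2M^{-1/d}$,
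$$\|f-\phi\|_\infty\le3\omega_S\le3\lceil2\sqrt d\rceil\,\omega_f(M^{-1/d})\le9\sqrt d\,\omega_f(M^{-1/d}).\qquad∎$$

## 4 Proofs of propositions in Section 2

### 4.1 Proof of Proposition 2.2

We store one shattered set in a table and reuse it with many different weights. Let $V=\min\{V_\varrho(n,\ell),a^2bn^2\ell\}$, and let $x_0,\dots,x_{V-1}$ be shattered by $\mathcal{NN}_\varrho(n,\ell)$. Write each index $j<a^2bV$ as
$$j=\big((ua+v)b+w\big)V+i,\qquad0\le u,v<a,\quad0\le w<b,\quad0\le i<V.$$
By (T1) and (T2), a ReLU network of size $\mathcal O(an,b\ell)$ maps $j$ to $(u,v,w,x_i)$.

Let bits $\xi_j$ be given. For each $(u,v,w)$, choose $\phi_{u,v,w}\in\mathcal{NN}_\varrho(n,\ell)$ whose value at $x_i$ is at least $1$ if $\xi_j=1$ and at most $-1$ if $\xi_j=0$. This is possible by shattering, after shifting and scaling the output. Represent all these functions in the standard architecture.

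Fix $w'$. We evaluate $\phi_{u,v,w'}(x_i)$ layer by layer, with $u$ and $v$ as inputs. Let $y$ be the input of one of its affine maps, with a coordinate $1$ appended, and let $A_{u,v}$ be the matrix of this map. Compute in turn
$$y_{v'}=\mathbb 1_{v=v'}\,y,\qquad z_{u'}=\sum_{v'}A_{u',v'}\,y_{v'},\qquad\sum_{u'}\mathbb 1_{u=u'}\,z_{u'}=A_{u,v}\,y,$$
where $0\le u',v'<a$. The middle operation is a fixed linear map. By (T3), the other two need $\mathcal O(1)$ layers of width $\mathcal O(an)$. Then apply the activations of the layer, which do not depend on $(u,v)$. Thus $\phi_{u,v,w'}(x_i)$ is computed with size $\mathcal O(an,\ell)$.

Run these networks in series for $w'=0,\dots,b-1$, and accumulate
$$T=\sum_{w'}\mathbb 1_{w=w'}\,\phi_{u,v,w'}(x_i)=\phi_{u,v,w}(x_i).$$
Then $\sigma(T)-\sigma(T-1)=\xi_j$, and the total size is $\mathcal O(an,b\ell)$. ∎

### 4.2 Proof of Proposition 2.3

A table of size $\mathcal O(a,b)$ holds $a^2b$ points. We will show that, if the points are suitably chosen, one table entry can hold $b$ of them to arbitrary accuracy. Doing this for both the shattered points and the shattering weights will give $(a^2b^2)^2$ bits.

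We say that a continuous map between Euclidean spaces has *cost* $c$ if, on each compact set, it is a uniform limit of networks of width and depth $c$. In this subsection, "bounded" means bounded in terms of $d,n,\ell$. All dimensions will be bounded. We use three facts.

- Composition, concatenation, and linear combination of boundedly many maps preserve bounded cost. For composition, this follows from uniform continuity on compact sets.
- Multiplication has bounded cost. Indeed, ReLU networks of a fixed size have finite VC-dimension [1], so $\varrho$ is not affine and $\varrho''(u_0)\ne0$ for some $u_0$. As $\varepsilon\to0$, locally uniformly in $y$,
$$\frac{\varrho(u_0+\varepsilon y)-2\varrho(u_0)+\varrho(u_0-\varepsilon y)}{\varepsilon^2\varrho''(u_0)}\longrightarrow y^2.$$
- If $g\in C^1$ has bounded cost, then so does $\nabla g$, because its difference quotients converge locally uniformly.

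Given a function $F(x,y)$, we say that $Y$ *strictly shatters* a finite set $X$ if every vector in $\{\pm1\}^X$ equals $(\operatorname{sign}F(x,y))_{x\in X}$ for some $y\in Y$. Here $\operatorname{sign}0=0$. We use the same term with the two variables exchanged.

**Lemma 4.1.** *There are a bounded integer $q$ and a function $F\in C^1(\mathbb R^d\times\mathbb R^q)$ of bounded cost such that $\mathbb R^q$ strictly shatters arbitrarily large subsets of $\mathbb R^d$.*

*Proof.* Let $\theta$ be the parameter vector of the standard architecture for $\mathcal{NN}_\varrho(n,\ell)$. Replace each ReLU by the identity or by zero, in all possible ways. The resulting preactivations and outputs form a finite list $F_1,\dots,F_r$ of $C^1$ functions of $(x,\theta)$, each of bounded cost.

The bits $\mathbb 1_{F_i(x,\theta)\ge0}$ determine, layer by layer, which ReLUs of the original network are active. So they determine whether its output is nonnegative. If every class $\{F_i(\cdot,\theta)\}_\theta$ had finite VC-dimension, the Sauer–Shelah lemma would bound the number of patterns of the network on $m$ points by a polynomial in $m$. Hence one of these classes has infinite VC-dimension. For that $i$, put $F(x,(\theta,\tau))=F_i(x,\theta)+\tau$. A small $\tau>0$ makes the signs strict. ∎

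Call a finite set $P\subset\mathbb R^q$ *$c$-marked* if, for arbitrarily small $r>0$, there is $g\in C^1(\mathbb R^q)$ of cost $c$ with
$$g(p)<\min_{|y-p|=r}g(y)\qquad\text{for every }p\in P.\tag{4.1}$$
Subsets of $c$-marked sets are $c$-marked. The next lemma is the main step, and its point is that $c'$ does not depend on $m$.

**Lemma 4.2.** *Let $\varphi_1,\dots,\varphi_m\in C^1(\mathbb R^q)$ have cost $c$. Assume that $(\operatorname{sign}\varphi_i(y))_{i\le m}$ takes every value in $\{\pm1\}^m$. Then it takes at least $2^m/(2m+1)^q$ of these values on some $c'$-marked set, where $c'$ depends only on $c$ and $q$.*

*Proof.* For all sufficiently small $\tau_1,\dots,\tau_m>0$, the closed sets
$$Z_s=\{y:s_i\varphi_i(y)\ge\tau_i\text{ for all }i\},\qquad s\in\{\pm1\}^m,$$
are nonempty. A locally Lipschitz map $\mathbb R^q\to\mathbb R^{q+1}$ has an image of measure zero. We can therefore choose the $\tau_i$ so that no $y$ satisfies $|\varphi_i(y)|=\tau_i$ for $q+1$ different indices.

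Almost every point has a unique nearest point in a given nonempty closed set, by Rademacher's theorem applied to the distance function. Choose $y^*$ with a unique nearest point $p_s$ in each $Z_s$. The set of constraints that are tight at $p_s$,
$$J_s=\{(i,s_i):s_i\varphi_i(p_s)=\tau_i\},$$
has at most $q$ elements, so it has at most $(2m+1)^q$ possible values. Let $J$ be the most frequent value, and put $P=\{p_s:J_s=J\}$. This set realizes the required number of sign vectors.

To see that $P$ is marked, define
$$H(y)=\sum_{(i,\epsilon)\in J}\sigma\big(\tau_i-\epsilon\varphi_i(y)\big)^2,\qquad g(y)=|y-y^*|^2+\Lambda H(y).$$
Then $g$ is $C^1$, its cost is bounded in terms of $c$ and $q$, and $H=0$ on $P$. Let $r$ be so small that, for each $p_s\in P$, the constraints of $Z_s$ outside $J$ hold throughout $B(p_s,r)$.

If $|y-p_s|=r$ and $H(y)=0$, then $y\in Z_s$, and so $|y-y^*|>|p_s-y^*|$. Hence $H$ is bounded below by a positive number on the compact part of this sphere where $|y-y^*|\le|p_s-y^*|$. On that part, $g(y)>g(p_s)$ once $\Lambda$ is large. On the rest of the sphere, the same inequality holds for every $\Lambda\ge0$. Since $P$ is finite, one value of $\Lambda$ gives (4.1). ∎

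**Lemma 4.3.** *Let $F$ be as in Lemma 4.1. There is a bounded $c$ such that, for every $m$, some $c$-marked set $Y\subset\mathbb R^q$ strictly shatters a $c$-marked set $X\subset\mathbb R^d$ with $|X|=m$.*

*Proof.* We use two observations, each valid in either variable.

(A) If a set $Z$ strictly shatters $2^m$ points, then these points strictly shatter $m$ elements of $Z$. To see this, index the points by $s\in\{\pm1\}^m$, and let the $i$-th element have sign $s_i$ at the point $s$.

(B) If $m'$ points are strictly shattered and $m'$ is large enough, then $m$ of them are strictly shattered by a $c$-marked set, with $c$ bounded. This follows from Lemma 4.2 and the Sauer–Shelah lemma, since $2^{m'}$ outgrows every polynomial in $m'$.

By Lemma 4.1 and (A), $\mathbb R^d$ strictly shatters arbitrarily large subsets of $\mathbb R^q$. By (B), so do $c$-marked subsets of $\mathbb R^d$. By (A) again, there are arbitrarily large $c$-marked subsets of $\mathbb R^d$ that are strictly shattered by $\mathbb R^q$. Apply (B) to one of them. ∎

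**Lemma 4.4.** *Let $P\subset\mathbb R^q$ be $c$-marked, let $p_j\in P$ for $0\le j<a^2b^2$, and let $\varepsilon>0$. There is a network $\psi$ of size $\mathcal O(a,b)$ with $|\psi(j)-p_j|<\varepsilon$ for all $j$. The implied constants depend only on $c$ and $q$.*

*Proof.* Choose $r<\varepsilon$ and $g$ as in (4.1). For all sufficiently small $z\in\mathbb R^q$ and all $p\in P$, the function $g(y)-\langle z,y\rangle$ attains its minimum over $B(p,r)$ in the interior. At that point, $\nabla g=z$. Hence, for large $\lambda$, the map $G=\lambda\nabla g$ satisfies
$$G\big(B(p,r)\big)\supseteq\bigcup_{p'\in P}B(p',r)\qquad\text{for every }p\in P.\tag{4.2}$$

Write $j=ub+v$ with $0\le u<a^2b$ and $0\le v<b$. Set $w_{u,b-1}=p_{ub+b-1}$. Using (4.2) for $v=b-2,\dots,0$, choose
$$w_{u,v}\in B(p_{ub+v},r)\qquad\text{with}\qquad G(w_{u,v})=w_{u,v+1}.$$
By (T1) and (T2), a ReLU network of size $\mathcal O(a,b)$ computes $v$ and $w=w_{u,0}$ from $j$. For $t=1,\dots,b-1$, use (T3) to perform the update
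$$w\leftarrow w+\mathbb 1_{v\ge t}\,(G(w)-w).$$
The result is $w_{u,v}$, which is within $r$ of $p_j$.

Written with (T3), each update is a continuous map whose cost is bounded in terms of $c$ and $q$. There are finitely many inputs and updates. Replacing the updates by sufficiently accurate networks therefore changes the results by less than $\varepsilon-r$. ∎

*Proof of Proposition 2.3.* Let $m=a^2b^2$, and take $X=\{x_0,\dots,x_{m-1}\}$ and $Y$ from Lemma 4.3. Given $m^2$ bits, choose $y_0,\dots,y_{m-1}\in Y$ with
$$\operatorname{sign}F(x_i,y_k)=2\xi_{km+i}-1\qquad\text{for }0\le i,k<m.$$
The network computes $i$ and $k$ from $j=km+i$ by (T2). It then approximates $x_i$ and $y_k$ by Lemma 4.4, and applies a network of bounded size that approximates $F$. If these approximations are accurate enough, the result $T$ has the strict sign $2\xi_j-1$ for every $j$. For large $\Lambda$, we get $\sigma(\Lambda T)-\sigma(\Lambda T-1)=\xi_j$. The total size is $\mathcal O(a,b)$. ∎

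### 4.3 Proof of Proposition 2.4

We use the standard architecture, with parameter vector $\theta$. A *preactivation* means the input of one neuron at one grid point. The preactivation $u$ of a $\varrho$-neuron *hits* the edge $e$ if $|u-z_e|<1$. The idea is that the numbers $t_v$ behave as if they were algebraically independent, even after being changed by bounded factors. A network with few parameters can therefore reach only a few of them.

**Step 1: Choose the sequence.** Define the *complexity* of an integer polynomial as the larger of its degree and the sum of the absolute values of its coefficients.

A $\varrho$-neuron outputs $0$ if it hits no edge. If it hits $e$, it outputs $(1-(u-z_e)^2)^3$ or $1$, according to the choice of $\beta$. So each preactivation is an integer polynomial in $\theta$ and in the numbers $t_v$ belonging to edges hit in earlier layers. For $\beta=\beta_0$, no $t_v$ is needed.

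Only finitely many tuples $(d,k,N,L,K)$ give the same $h$. Hence these polynomials have complexity at most some $c(h)$, even after we subtract a sum of at most $k$ variables. The number $c(h)$ depends neither on $\mathcal H$ nor on the sequence $(t_v)$.

Let $r\le2h$, and let $P_0,\dots,P_r$ be integer polynomials of complexity at most $c(h)$ in variables $\Xi_1,\dots,\Xi_r$ and further variables $T$. They are algebraically dependent over $\mathbb Q(T)$, since there are $r+1$ of them. Clearing denominators gives a nonzero integer polynomial $Q$ with
$$Q(P_0,\dots,P_r,T)=0.\tag{4.3}$$
We need only those variables in $T$ that occur in some $P_i$. Up to renaming these variables, there are finitely many tuples $(P_0,\dots,P_r)$. So $Q$ can be taken of complexity at most an integer $D_h\ge1$ depending only on $h$. We may assume that $D_h$ increases with $h$. Define
$$t_0=1,\qquad t_v=4D_v(2t_{v-1})^{D_v}\quad(v\ge1).$$
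Then $t_v$ is a multiple of $8$ and $t_v\ge8t_{v-1}$. We claim the following.

> $(\ast)$ Let $Q\ne0$ be an integer polynomial of complexity at most $D_h$, in variables indexed by distinct integers $v>h$. If $y_v\in[t_v/2,2t_v]$ for each $v$, then $|Q(y)|\ge1$.

We use induction on the number of variables, the constant case being clear. Let $v$ be the largest index that occurs. Write $Q=\sum_{j\le J}Q_jy_v^j$ with $Q_J\ne0$ and $J\ge1$. Then $|Q_J(y)|\ge1$ by induction, and
$$\sum_{j<J}|Q_j(y)|\le D_h(2t_{v-1})^{D_h}\le t_v/4.$$
Thus $|Q(y)|\ge y_v^{J-1}(y_v-t_v/4)\ge1$, proving $(\ast)$.

**Step 2: For each $\theta$, the edges that are hit involve at most $R$ vertices.** Let $\zeta=(\theta,t_1,\dots,t_h)$, which has $r\le2h$ entries. Let $A\supseteq[h]$ be finite. Let $\mathcal U$ be a set of preactivations whose polynomials from Step 1 involve only $\theta$ and the $t_v$ with $v\in A$. Define one *round* as follows: for every edge $e\not\subseteq A$ hit by a member of $\mathcal U$, add the vertex $\max(e\setminus A)$ to $A$. All additions in a round are simultaneous.

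We claim that a round adds at most $r$ vertices. Suppose it adds distinct vertices $v_0,\dots,v_r$, coming from preactivations $u_i$ and edges $e_i$. With $A$ denoting the set before the round, put
$$y_i=u_i-\sum_{w\in e_i\cap A}t_w.$$
Since $\sum_{1\le w<v}t_w\le t_v/7$, we have $y_i\in[t_{v_i}/2,2t_{v_i}]$. Also, $y_i=P_i\big(\zeta,(t_w)_{w\in A\setminus[h]}\big)$ for an integer polynomial $P_i$ of complexity at most $c(h)$. By (4.3),
$$Q\big(y_0,\dots,y_r,(t_w)_{w\in A\setminus[h]}\big)=0$$
for some nonzero $Q$ of complexity at most $D_h$. The indices $v_i$ and $w$ are all distinct and larger than $h$. This contradicts $(\ast)$ and proves the claim.

After $k$ rounds, $A$ contains every edge hit by $\mathcal U$ and has gained at most $2kh$ vertices. Start from $A=[h]$.

- For $\beta=\beta_1$, apply this procedure to the $L$ layers in order. Then $|A|\le h+2kLh\le R$.
- For $\beta=\beta_0$, apply it once to all preactivations. Then $|A|\le h+2kh\le R$.

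**Step 3: Count the patterns.** Enlarge $A$ to exactly $R$ vertices, and let $\mathcal G$ be the induced hypergraph on $[R]$. The values of the network on the grid do not change if we replace $\varrho$ by
$$u\mapsto\sum_{e\in\mathcal G}\beta\Big(u-\sum_{v\in e}\tau_v\Big),$$
where $\tau_1,\dots,\tau_R$ lists the numbers $t_v$ with $v\in A$.

There are $I(R)$ choices of $\mathcal G$. Fix one, and regard $(\theta,\tau)$ as at most $2R$ real variables, restricted so that the bumps have disjoint supports. The polynomial piece used by a neuron with preactivation $u$ is determined by the signs of $u$ and of $u-\sum_{v\in e}\tau_v\pm1$ for $e\in\mathcal G$. These are at most $2R^k+1$ signs.

Let $\beta=\beta_1$. Once the pieces used in the earlier layers are fixed at all grid points, the preactivations of the next layer are fixed polynomials of degree at most $7^L$. The same is true of the outputs. Applying (2.1) to the $L$ hidden layers and the output in turn, we find at most
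$$\big(C_*\cdot3mN(2R^k+1)\cdot7^L\big)^{2R(L+1)}$$
patterns. Since $N\le R$, this proves part 1.

Let $\beta=\beta_0$. Each neuron has two states, so each preactivation or output is one of at most $2^{3NL}$ polynomials of degree at most $L+1$. The pattern is therefore determined by the signs of at most $m(3NL+1)2^{3NL}(2R^k+1)$ fixed polynomials. By (2.1), the logarithm of the number of patterns is
$$\mathcal O\big(R(NL+\log(mR))\big)=\mathcal O(R^2).$$
This proves part 2. ∎

## 5 Conclusion and future work

We have determined which approximation rates follow from the VC-dimension of networks with a given activation. Infinite VC-dimension guarantees the rate $(N^4L^4)^{-\alpha/d}$ for $C^2$ activations and $(N^4L^2)^{-\alpha/d}$ in general, and it guarantees nothing better. At fixed depth, the VC exponent $\gamma$ yields the approximation exponent $2-1/\gamma$. At the ReLU rate, lower bounds on the error and upper bounds on the VC-dimension are equivalent.

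As in [15], the weights are unrestricted real numbers, and our constructions give no bound on their size or precision. The activations in Theorem 1.3 are designed to be extremal and are not meant for practical use. We do not know the optimal guarantee for activations that are merely continuous, where the order of $M$ lies between $N^4L^2$ and $N^4L^4$. We also do not know whether Theorem 1.1 can be improved for real analytic activations.

## References

[1] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, *Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks*, J. Mach. Learn. Res., 20 (2019).

[2] P. L. Bartlett, V. Maiorov, and R. Meir, *Almost linear VC-dimension bounds for piecewise polynomial networks*, Neural Comput., 10 (1998).

[3] R. C. Blei, *Fractional Cartesian products of sets*, Ann. Inst. Fourier, 29 (1979).

[4] Z. Cheng, L.-L. Wang, and Z. Wang, *Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity*, arXiv:2609.35628 (2026).

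[5] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, *Some intersection theorems for ordered sets and graphs*, J. Combin. Theory Ser. A, 43 (1986).

[6] I. Daubechies, R. DeVore, S. Foucart, B. Hanin, and G. Petrova, *Nonlinear approximation and (deep) ReLU networks*, Constr. Approx., 55 (2022).

[7] H. Friedman and C. Miller, *Expansions of o-minimal structures by fast sequences*, J. Symbolic Logic, 70 (2005).

[8] P. W. Goldberg and M. R. Jerrum, *Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers*, Mach. Learn., 18 (1995).

[9] M. Karpinski and A. Macintyre, *Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks*, J. Comput. System Sci., 54 (1997).

[10] B. Li, Z. Shen, H. Yang, and S. Zhang, *Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression*, arXiv:2609.25710 (2026).

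[11] J. Lu, Z. Shen, H. Yang, and S. Zhang, *Deep network approximation for smooth functions*, SIAM J. Math. Anal., 53 (2021).

[12] V. Maiorov and A. Pinkus, *Lower bounds for approximation by MLP neural networks*, Neurocomputing, 25 (1999).

[13] R. Pollack and M.-F. Roy, *On the number of cells defined by a set of polynomials*, C. R. Acad. Sci. Paris Sér. I, 316 (1993).

[14] N. Sauer, *On the density of families of sets*, J. Combin. Theory Ser. A, 13 (1972).

[15] Z. Shen, H. Yang, and S. Zhang, *Optimal approximation rate of ReLU networks in terms of width and depth*, J. Math. Pures Appl., 157 (2022); arXiv:2103.00502.

[16] J. W. Siegel, *Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces*, J. Mach. Learn. Res., 24 (2023).

[17] H. E. Warren, *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc., 133 (1968).

[18] D. Yarotsky, *Error bounds for approximations with deep ReLU networks*, Neural Networks, 94 (2017).

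[19] D. Yarotsky, *Optimal approximation of continuous functions by very deep ReLU networks*, COLT, 2018.

[20] D. Yarotsky, *Elementary superexpressive activations*, ICML, 2021.

[21] D. Yarotsky, *Structure of universal formulas*, NeurIPS, 2023; arXiv:2311.03910.

[22] D. Yarotsky and A. Zhevnerchuk, *The phase diagram of approximation rates for deep neural networks*, NeurIPS, 2020.

[23] S. Zhang, J. Lu, and H. Zhao, *Deep network approximation: Beyond ReLU to diverse activation functions*, J. Mach. Learn. Res., 25 (2024).

[24] S. Zhang, Z. Shen, and H. Yang, *Deep network approximation: Achieving arbitrary accuracy with fixed number of neurons*, J. Mach. Learn. Res., 23 (2022).
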